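# The Complexity of Searching for an Acyclic Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sorting when only some pairs may be compared amounts to finding a hidden acyclic orientation of a known graph $G$ by querying edges. Let $c(G)$ be the optimal worst-case number of queries. Aigner, Triesch and Tuza asked in 1995 for the complexity of computing $c(G)$. Pikhurko proved that approximation within any factor below $74/73$ is NP-hard and gave an $O(n/\log n)$-approximation. He left open both this gap and whether the problem is PSPACE-complete. We show that deciding whether $c(G)\le k$ is PSPACE-complete, and that approximation within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. We also show that it is NP-hard to decide whether every edge must be queried. The proofs use an idea from causal discovery: compare the cost of search with the largest cost of verifying a member of the hypothesis class.

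## 1 Introduction

Recovering an order from pairwise comparisons is a basic task, and in many settings only some comparisons are available. The available pairs form a graph, and the answers form an acyclic orientation of it [ATT95, AT95, HKK11]. The number of queries needed depends irregularly on the graph. A complete graph needs $\Theta(n\log n)$, while a balanced complete bipartite graph needs $\lfloor n^2/4\rfloor$. We study the complexity of determining this number.

Causal discovery has a parallel problem, in which a known skeleton is oriented by interventions. Choo, Shiragur and Uhler [CSU24] separate it into *verification* of a proposed DAG and *search* for an unknown one. Their search algorithm guesses an ordering consistent with what is known and tries to verify it. Even a wrong guess is a member of the class, so each attempt can be charged to the largest verification cost $\nu^{\max}$ in the class, a benchmark from [CS23]. They also design graphs whose verification problem encodes a given covering problem. We adapt both parts of this approach to prove hardness results for sorting.

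### 1.1 The acyclic orientation game

Two players, Algy (he) and Strategist (she), know a graph $G$ with $n$ vertices and $e(G)$ edges. In each step Algy queries an edge, and Strategist orients it without creating a directed cycle. The game ends when the answers extend to exactly one acyclic orientation. Algy minimizes the number of steps and Strategist maximizes it. The value of the game is $c(G)$, and $G$ is *exhaustive* if $c(G)=e(G)$.

Three computational questions have been raised about this game.

1. What is the complexity of deciding whether $c(G)\le k$? This was asked in [ATT95] and is Problem 59 in [Tuz01]. Pikhurko [Pik10] raised the possibility that it is PSPACE-complete.
2. What is the best polynomial-time approximation ratio for $c(G)$? Pikhurko [Pik10] placed it between $74/73$ and $O(n/\log n)$ and asked to close the gap.
3. What is the complexity of recognizing exhaustive graphs? This is Problem 58 in [Tuz01].

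### 1.2 Our contributions

1. We prove that deciding whether $c(G)\le k$ is PSPACE-complete, which settles the first question.
2. We prove that approximating $c(G)$ within $n^{1-\varepsilon}$ is NP-hard. This determines the optimal exponent in the second question.
3. We prove that recognizing exhaustive graphs is NP-hard. We do not determine the exact complexity class of this third problem.

To our knowledge, the factor $74/73$ was the only previous hardness result for the game.

**Outline of paper.** Section 2 collects definitions and earlier work, and Section 3 states the results. Section 4 treats graphs on which search costs little more than verification. Section 5 shows that the excess of search over verification can express quantified formulas. Two proofs are in Appendix A.

## 2 Preliminaries and related work

Two vertices of a DAG are *comparable* if a directed path joins them. A *chain* is a set of pairwise comparable vertices. An arc $u\to v$ is *essential* if there is no other directed path from $u$ to $v$. We write $\alpha(G)$ for the independence number and $[A]$ for the indicator of a statement $A$. When proving an upper bound on $c(G)$, we may regard the orientation as fixed in advance.

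**Definition 1 (Verification number).** For an acyclic orientation $D$ of $G$, let $\nu(D)$ be the number of essential arcs. Let $\nu^{\max}(G)$ be the maximum of $\nu(D)$ over all such $D$.

Essential arcs play the role that covered edges play in [CSU24], by the following standard fact.

**Lemma 2.** A set of arcs of $D$ extends to no other acyclic orientation if and only if it contains every essential arc of $D$.

*Proof.* Reversing one essential arc creates no cycle. Conversely, a longest directed path between the ends of any arc consists of essential arcs. ∎

In a play that ends in $D$, call a query *wasted* if its arc is not essential in $D$. Then

$$\text{length of the play}=\nu(D)+\text{number of wasted queries}.\tag{1}$$

In particular, $c(G)\ge\nu^{\max}(G)$. The quantity $e(G)-\nu^{\max}(G)$ is the minimum number of dependent arcs studied in [FFLW97].

The closest earlier work is Pikhurko's reduction from Max-Cut [Pik10]. It attaches many copies of low-degree vertices to a small core, so that their cost depends on the orientation of the core. Our guards in Section 5 use the same device. In generalized sorting [HKK11], the orientation is promised to contain a Hamiltonian path. Daliri and Mackey [DM26], refining work of Khanna, Putterman and Song, recently solved that problem with $O(n\log n)$ expected queries. There is no such promise here. Loff and Milovanov [LM25] proved that computing the decision tree depth of a function given by a circuit is PSPACE-hard. Our input is only a graph, and acyclicity is the only constraint on the answers.

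We use Dilworth's theorem and the following results.

**Theorem 3 ([Zuc07]).** For every $\varepsilon>0$, approximating $\alpha(H)$ on $n$-vertex graphs within $n^{1-\varepsilon}$ is NP-hard.

**Theorem 4 ([NR87, Bri93]).** Deciding whether $H$ is the cover graph of a poset, that is, whether $\nu^{\max}(H)=e(H)$, is NP-complete.

**Theorem 5 ([Grü60]).** A closed halfspace containing the centroid of a convex body contains at least a $1/\mathrm e$ fraction of its volume.

**Theorem 6 ([SM73]).** Deciding the truth of $\forall y_1\exists x_1\cdots\forall y_d\exists x_d\ \varphi$, with $\varphi$ in conjunctive normal form, is PSPACE-complete.

## 3 Results

**Verification.** Our first two results use graph families on which $c$ is close to $\nu^{\max}$. On these families, hardness of the benchmark passes to the game.

**Theorem 7.** For every $\varepsilon>0$, approximating $c(G)$ on $n$-vertex graphs within $n^{1-\varepsilon}$ is NP-hard.

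The $O(n/\log n)$-approximation of [Pik10] simply outputs $e(G)$. By Theorem 7, no polynomial-time algorithm has a better exponent unless P = NP.

**Theorem 8.** Deciding whether a graph is exhaustive is NP-hard.

**Search.** Our main result concerns the exact value, for which both terms of (1) matter.

**Theorem 9.** Given $G$ and $k$, deciding whether $c(G)\le k$ is PSPACE-complete, even for 4-colorable graphs.

The reduction uses the first term of (1) to impose constraints on Strategist, and the second to simulate alternating quantifiers.

**Remark about active learning.** Associate with each edge $uv$ the point $\mathbf e_u-\mathbf e_v\in\mathbb R^n$. The labelings of these points by homogeneous halfspaces, with no point on the boundary, are exactly the acyclic orientations. Hence it is PSPACE-hard to compute the optimal worst-case number of label queries for learning a halfspace on a given pool of points.

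## 4 Verification

We first tie both $c$ and $\nu^{\max}$ to the independence number. The upper bound uses the insertion method of Faigle and Turán [FT88].

**Lemma 10.** Let $H$ have $n$ vertices. Form $G$ by adding an independent set $U$ of $n$ new vertices, each adjacent to all of $V(H)$. Then

$$n\,\alpha(H)\le\nu^{\max}(G)\le c(G)\le 2n\,\alpha(H)\lceil\log_2(n+1)\rceil .$$

*Proof.* Let $A$ be a maximum independent set of $H$. Orient $G$ by an ordering that lists $V(H)\setminus A$, then $A$, then $U$. Every arc leaving $A$ enters $U$, and the vertices of $U$ are sinks. So all $n\,\alpha(H)$ arcs from $A$ to $U$ are essential.

For the upper bound, Algy inserts the vertices of $H$ one at a time, followed by those of $U$. He maintains the full orientation among the inserted vertices.

When $v$ is inserted, its earlier neighbors lie in $V(H)$ and are partially ordered by the known directed paths. Every antichain of this order is independent in $H$. By Dilworth's theorem, these neighbors split into at most $\alpha(H)$ chains. In each chain the in-neighbors of $v$ form an initial segment, which binary search finds with at most $\lceil\log_2(n+1)\rceil$ queries. ∎

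**Theorem 7 (restated).** For every $\varepsilon>0$, approximating $c(G)$ within $n^{1-\varepsilon}$ is NP-hard.

*Proof.* By Lemma 10, such an algorithm would approximate $\alpha(H)$ within $2\lceil\log_2(n+1)\rceil(2n)^{1-\varepsilon}$. For large $n$ this is at most $n^{1-\varepsilon/2}$. Apply Theorem 3. ∎

For exhaustiveness we cannot afford a logarithmic loss, so we pass to blow-ups. The graph $H[t]$ has vertex set $V(H)\times\mathbb Z_t$, with $(u,i)$ adjacent to $(v,j)$ whenever $uv\in E(H)$. We apply the guess-and-verify scheme of [CSU24], choosing the guess by the centroid rule of Kahn and Linial [KL91].

**Lemma 11.** If $H$ has $n$ vertices and $t\ge n$ is prime, then

$$t^2\nu^{\max}(H)\le c(H[t])\le t^2\nu^{\max}(H)+3\,e(H)\,nt\ln(nt).$$

*Proof.* Lift an orientation attaining $\nu^{\max}(H)$ to $H[t]$. A directed path in the lift projects to a directed path of the same length. So all $t^2$ lifts of an essential arc are essential, which gives the lower bound.

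For the upper bound, let $V(H)=\{0,\dots,n-1\}$. For $a,b\in\mathbb Z_t$, the vertices $(v,a+bv)$ induce a copy of $H$. Since $t\ge n$ is prime, these $t^2$ copies partition the edges of $H[t]$. Algy processes them in turn, as follows.

1. Let $K$ be the set of $x\in[0,1]^{V(H[t])}$ with $x_u\le x_v$ for every answered arc $u\to v$. Order the vertices by their coordinates in the centroid $\bar x$ of $K$, breaking ties arbitrarily.
2. Orient the current copy by this order, and query the arcs that are essential within the copy.
3. If some answer contradicts the guess, query the rest of the copy. Call this a *failure*.

By Lemma 2, a copy without a failure is determined by at most $\nu^{\max}(H)$ queries. A failure costs at most $e(H)$ queries.

A failure also reveals an arc $v\to u$ with $\bar x_u\le\bar x_v$. By Theorem 5, this multiplies the volume of $K$ by at most $1-1/\mathrm e$. The volume starts at $1$. It never falls below $1/(nt)!$, because some linear order agrees with all answers. Hence there are at most $3nt\ln(nt)$ failures. ∎

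**Theorem 8 (restated).** Deciding whether a graph is exhaustive is NP-hard.

*Proof.* Given $H$ with $n$ vertices, choose a prime $t\in[n^4,2n^4]$. For large $n$, the error term in Lemma 11 is less than $t^2$. Since $H[t]$ has $t^2e(H)$ edges, it is exhaustive exactly when $\nu^{\max}(H)=e(H)$. Apply Theorem 4. ∎

## 5 Search

### 5.1 Why look beyond $\nu^{\max}$?

The number $\nu^{\max}(G)$ can be computed with an NP oracle. To reach PSPACE, we must therefore use the wasted queries.

Suppose a vertex is known to lie in one of two separated gaps of a sorted list. Comparing it with an end of one gap is wasted exactly when it lies in the other. So Algy must guess a bit and pays one extra query if he is wrong, as in self-directed learning [GS94]. To collect this payment, Strategist must set the bit opposite to his guess. In effect he chooses the bit, which simulates a universal quantifier.

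If the two gaps are adjacent, comparing with their common end is never wasted. Strategist then chooses the bit freely, which simulates an existential quantifier.

It remains to supply the sorted list, to impose constraints on the bits, and to make Algy respect the order of the quantifiers. We begin with the list.

**Definition 12 (Anchored game).** Let $F=(f_1,\dots,f_q)$ be a sequence of pairwise nonadjacent vertices of $G$, called *anchors*. An orientation is *admissible* if it remains acyclic after adding the path $f_1\to\dots\to f_q$. Let $c(G,F)$ be the value of the game restricted to admissible orientations.

In an anchored game, comparability and essential arcs are defined with this path present, but its arcs are not counted. Lemma 2 and equation (1) hold with the same proof.

**Lemma 13.** From $(G,F)$ one can compute in polynomial time a graph $G'$ and integers $\beta$ and $r\ge1$ such that $c(G,F)=\lfloor(c(G')-\beta)/r\rfloor$.

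The proof, in Appendix A, uses the same gadget as the rest of the reduction. A *guard* is an added vertex of degree three whose neighbors are not guards. If its neighbors are known to form a chain, binary search determines its edges with two queries. Three queries always suffice.

### 5.2 Encoding constraints in the verification number

A *system* consists of a set of Boolean variables and the following data.

- An integer polynomial $Q$ of degree at most two that is nonnegative on all assignments. An assignment $a$ is *feasible* if $Q(a)=0$.
- An integer polynomial $\pi$ of degree at most one, called the *bonus*.
- A set of *locks*. A lock is a pair $(\lambda,\mu)$ of literals of different variables that are not both true in any feasible assignment.

Coefficients are written in unary. A lock will let Algy read $\lambda$ without waste once he knows that $\mu$ is false. We now build an anchored graph from a system.

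**Anchors.** A *gap* consists of three consecutive anchors: its lower end, its midpoint and its upper end. For each literal $\lambda$ take a separate block of five consecutive anchors. The first three form the gap $I_\lambda$ and the last three form the gap $J_\lambda$, so these two gaps share an end. Three more anchors form a gap $I_*$. One further anchor $\top$ comes last.

**Tokens.** We add the following vertices, called *tokens*. Each is joined to $\top$ and to the ends of its own gaps. A token *sits* in one of its gaps if it is above the lower end and below the upper end.

| Token | Its gaps | Where it should sit under an assignment |
|---|---|---|
| value token $v_\xi$, for each variable $\xi$ | $I_\xi,\ I_{\bar\xi}$ | in the gap of the true literal |
| copy token $h_\lambda$, for each literal $\lambda$ | $I_*,\ I_{\bar\lambda}$ | in $I_*$ if $\lambda$ is true, otherwise in $I_{\bar\lambda}$ |
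| lock token, for each lock $(\lambda,\mu)$ | $I_\lambda,\ J_\lambda,\ I_\mu$ | in $I_\lambda$ if $\lambda$ is true, in $I_\mu$ if $\mu$ is true, in $J_\lambda$ if neither is |

We also write $v_\lambda$ for the value token of the variable of $\lambda$. Let $N$ be the number of tokens and $M$ the number of token–anchor edges.

A *placement* is an admissible orientation of the token–anchor edges. It *encodes* $a$ if every token sits as the table prescribes. This is impossible if both literals of a lock are true. The two edges joining a token to the ends of the gap in which it sits are its *pins*.

**Guards.** Each guard is joined to $\top$, to a token $z$, and to a third vertex $z'$. Here $z'$ is another token or the midpoint of a gap of $z$. For a family $\Gamma$ of guards, the *score* $S$ of a placement counts the guards whose neighbors do not form a chain. Comparability is taken in the order generated by the placement and the anchor path. Once Algy knows the placement, he can finish with at most $2|\Gamma|+S$ queries.

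**Lemma 14.** One can compute in polynomial time a family $\Gamma$ of guards and an integer $\kappa$ with the following property. A placement that encodes a feasible assignment $a$ has score $\kappa+\pi(a)$, and every other placement has score at most $\kappa-M$.

The proof is in Appendix A. Let $(G,F)$ be the resulting anchored graph, and put

$$B=2N+2|\Gamma|+\kappa .$$

For feasible $a$, let $D(a)$ be the following orientation. Its placement encodes $a$, and each guard $\gamma$ has the arcs $z\to\gamma$, $z'\to\gamma$ and $\gamma\to\top$.

Call an edge *informative* if it joins a token to an end of one of its gaps. Every other edge has the same direction in all the $D(a)$.

**Lemma 15.**

(a) For feasible $a$, the orientation $D(a)$ is admissible, its essential token–anchor arcs are exactly the pins, and $\nu(D(a))=B+\pi(a)$.

(b) Every informative edge has a *control variable* $\xi$ and a bit $b$ such that the edge is not essential in $D(a)$ whenever $a(\xi)=b$. For a value or copy token, $\xi$ is the variable of that token. For the token of a lock $(\lambda,\mu)$, it is the variable of $\mu$.

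*Proof.* (a) List the anchors in order, put each token inside its gap, and put the guards just below $\top$. All arcs point upward, so $D(a)$ is admissible.

In this list, the ends of a token's gap are its nearest neighbors below and above. So its pins are essential. Each of its other arcs to or from an anchor is bypassed by a pin and part of the anchor path.

The only arc leaving a guard is essential. Both arcs entering it are essential if their tails are incomparable, and exactly one is essential otherwise. Guards lead only to the sink $\top$, so they do not affect this comparability. Both tails lie below $\top$, so they are incomparable exactly when the guard counts towards $S$. Thus $\nu(D(a))=2N+2|\Gamma|+S=B+\pi(a)$.

(b) The two gaps of a value or copy token have no common end, and its variable decides which one it sits in. For a lock token, $I_\mu$ has no end in common with $I_\lambda$ or $J_\lambda$, and the token sits in $I_\mu$ exactly when $\mu$ is true. ∎

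### 5.3 Encoding quantifiers in the wasted queries

Fix $\Phi=\forall y_1\exists x_1\cdots\forall y_d\exists x_d\ \varphi$ as in Theorem 6. To enforce the quantifier order, we let Strategist abort in any round. Algy cannot safely read $x_i$ until he knows that she has not aborted, and checking this makes him guess $y_1,\dots,y_i$ first.

Our system has variables $y_i,p_i^0,p_i^1,g_i,x_i$ for $1\le i\le d$. It also has a variable $w$, and a variable $u_{C,\ell}$ for each clause $C$ of $\varphi$ and literal $\ell\in C$. Let $X_i=\{x_i\}$ for $i<d$, and let $X_d$ consist of $x_d$, $w$ and all the $u_{C,\ell}$. Write $g_0=1$ and $\rho_i=p_i^0+p_i^1$. An abort in round $i$ corresponds to $\rho_i=0$.

The feasible assignments will be those satisfying the following constraints.

- **(C1)** $p_i^1\le y_i$, $\ p_i^0\le1-y_i$, and $x\le g_i$ for all $x\in X_i$.
- **(C2)** $g_i=g_{i-1}\rho_i$.
- **(C3)** For each clause $C$, we have $g_d-u_{C,\ell}\le\ell$ for all $\ell\in C$, and $\sum_{\ell\in C}(g_d-u_{C,\ell})=g_d-w$.

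The bonus is $\pi=g_d-w$. On feasible assignments it is $0$ or $1$, and by (C3), $\pi=1$ implies that $\varphi$ is true. The locks are $(p_i^1,\bar y_i)$, $(p_i^0,y_i)$, and $(x,\bar g_i)$ for $x\in X_i$. They are valid by (C1).

To obtain $Q$, put

$$Q_1=\sum_i\Big(p_i^1(1-y_i)+p_i^0y_i+\sum_{x\in X_i}x(1-g_i)\Big),$$

$$\begin{aligned}Q_2={}&\sum_i\big(g_{i-1}\rho_i-2g_{i-1}g_i-2\rho_ig_i+3g_i\big)+\sum_{C}\sum_{\ell\in C}(g_d-u_{C,\ell})(1-\ell)\\&+\sum_C\Big(g_d-w-\sum_{\ell\in C}(g_d-u_{C,\ell})\Big)^2 .\end{aligned}$$

The polynomial $Q_1$ is nonnegative and vanishes exactly when (C1) holds. In that case $\rho_i$ and $g_d-u_{C,\ell}$ are bits. For bits $a,b,c$, Rosenberg's polynomial $ab-2ac-2bc+3c$ is nonnegative and vanishes exactly when $c=ab$ [Ros75]. So under (C1), the polynomial $Q_2$ is nonnegative and vanishes exactly when (C2) and (C3) hold.

Take $Q=(1+\|Q_2\|)Q_1+Q_2$, where $\|\cdot\|$ is the sum of the absolute values of the coefficients. All coefficients are polynomially bounded. Let $(G,F)$ and $B$ be given by Section 5.2.

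**Lemma 16.** If $\Phi$ is false, then $c(G,F)\le B+d$.

*Proof.* There are functions $\hat y_i(x_1,\dots,x_{i-1})$ such that $\varphi$ is false whenever $y_i=\hat y_i$ for all $i$. Algy uses two kinds of query.

- To *guess* a literal $\lambda$, he compares $v_\lambda$ with the end of $I_\lambda$ that faces $I_{\bar\lambda}$.
- To *open* a lock $(\lambda,\mu)$, he compares its token with the common end of $I_\lambda$ and $J_\lambda$.

Suppose the placement encodes a feasible assignment. Then a guess reveals the value of $\lambda$, and the queried edge is a pin exactly when $\lambda$ is true. If $\mu$ is false, opening the lock reveals $\lambda$, and the queried edge is always a pin. Algy interprets every answer under this supposition.

> **Algorithm 1: ReadAndVerify.**
>
> 1. For $i=1,\dots,d$:
>    - Compute $\hat y_i$ from the recorded values. Guess that $y_i=1-\hat y_i$, and record the revealed value $b$ of $y_i$.
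>    - Open the lock of $p_i^b$ and record its value. Record $p_i^{1-b}=0$ and $g_i=g_{i-1}p_i^b$.
>    - If $g_i=1$, open the locks of all $x\in X_i$ and record their values. Otherwise record $0$ for all of them.
> 2. If the recorded assignment is feasible, query the remaining pins of the placement that encodes it.
> 3. If it is infeasible, or some pin has the wrong direction, query all remaining token–anchor edges.
> 4. Determine the guard edges with at most $2|\Gamma|+S$ queries.

The placement is known after step 3, so the algorithm is correct. If the placement encodes no feasible assignment, Lemma 14 bounds the cost by $M+2|\Gamma|+\kappa-M\le B$.

Otherwise it encodes a feasible $a$. By induction, using (C1) and (C2), every recorded value agrees with $a$, and each lock is opened only when its second literal is false. The only token–anchor queries that are not pins are therefore the wrong guesses. The cost is at most

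$$B+\pi(a)+|\{i:y_i=\hat y_i\}| .$$

If the last term equals $d$, then $\varphi$ is false and $\pi(a)=0$. If it is less than $d$, we use $\pi(a)\le1$. In both cases the cost is at most $B+d$. ∎

**Lemma 17.** If $\Phi$ is true, then $c(G,F)\ge B+d+1$.

*Proof.* There are functions $\hat x_i(y_1,\dots,y_i)$ such that $\varphi$ is true whenever $x_i=\hat x_i$ for all $i$. Strategist gradually fixes a feasible assignment $a$ and answers according to $D(a)$. Only informative queries require a decision, so we ignore all others.

Partition the variables and tokens into groups.

- Group $Y_i$ contains $y_i,p_i^0,p_i^1$, their value and copy tokens, and the lock tokens of $p_i^0$ and $p_i^1$.
- Group $E_i$ contains $g_i$ and $X_i$, their value and copy tokens, and the lock tokens of the variables in $X_i$.

The position of a token depends only on the variables of its group. The control variables of its edges also belong to that group. A group is *touched* once one of its tokens has been queried. A query to $E_i$ is *premature* if some $Y_j$ with $j\le i$ is untouched.

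**Before any premature query.** Strategist follows two rules.

*Rule 1.* At the first query to $Y_i$, she chooses $y_i$ and sets $p_i^1=y_i$ and $p_i^0=1-y_i$. Each variable of the group then equals $y_i$ or its negation. By Lemma 15(b), she can choose $y_i$ so that this query is wasted, and she does so.

*Rule 2.* As soon as $Y_1,\dots,Y_i$ are all touched, she sets $g_i=1$ and $x_i=\hat x_i(y_1,\dots,y_i)$. For $i=d$ she also sets $w=0$. In each clause $C$ she then sets $u_{C,\ell}=0$ for one true literal $\ell$, and $u_{C,\ell}=1$ for the others.

These rules determine the answer to every query that is not premature. Whatever values the $y_i$ receive, they produce a feasible assignment with $\pi=1$.

**At the first premature query.** Let $j$ be the least index such that $Y_j$ is untouched. No variable of $E_j,\dots,E_d$ has been fixed, and the control variable of the query lies in one of these groups. Strategist gives *all* variables of $E_j,\dots,E_d$ the same value $b$. She chooses $b$ by Lemma 15(b), so that the query is wasted. Rule 2 is not used again.

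- If $b=1$, she continues to apply Rule 1 to every untouched $Y_i$. Then all $\rho_i$ and all $g_i$ equal $1$.
- If $b=0$, she sets $p_j^0=p_j^1=0$ at once, which fixes their value and copy tokens. Every other query to $Y_j$ has control variable $y_j$. At the first such query she chooses $y_j$ so that it is wasted. She applies Rule 1 to the other untouched groups $Y_i$. Then $\rho_j=0$, all other $\rho_i$ equal $1$, and $g_i=1$ exactly for $i<j$.

In both cases (C1) and (C2) hold whatever values the remaining $y_i$ receive. Constraint (C3) holds because $g_d=w=u_{C,\ell}=b$. So the assignment is feasible, with $\pi=0$.

**Counting the queries.** At every moment the fixed values extend to a feasible assignment by these rules. Thus the answers are legal, and the play ends in some $D(a)$. By then the pins of every $v_{y_i}$ have been queried, so each group $Y_i$ has received a wasted query. This gives $d$ wasted queries.

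If no query was premature, then $\pi(a)=1$. Otherwise there is one further wasted query, in some $E_i$. By (1) and Lemma 15(a), the play has length at least $B+d+1$. ∎

**Theorem 9 (restated).** Deciding whether $c(G)\le k$ is PSPACE-complete, even for 4-colorable graphs.

*Proof.* A play has at most $e(G)$ steps. Legality of an answer and termination can be checked in polynomial time, so the game tree can be evaluated in polynomial space.

For hardness, build $(G,F)$ from $\Phi$ and apply Lemma 13. By Lemmas 16 and 17,

$$\Phi\text{ is false}\iff c(G')\le\beta+r(B+d+1)-1 .$$

The construction takes polynomial time, and PSPACE is closed under complement.

Finally, in the notation of Appendix A, color the anchors alternately with colors 1 and 2. Give $\tau$ color 1, give the tokens and the vertices $s_i$ color 3, and give all guards color 4. This is a proper coloring of $G'$. ∎

## 6 Conclusion and discussion

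The optimal number of comparisons for a given comparison graph is PSPACE-hard to compute and NP-hard to approximate within $n^{1-\varepsilon}$. The two difficulties have different sources. Inapproximability is already present in the verification benchmark $\nu^{\max}$. Alternation comes from the queries that search spends beyond verification.

**Open directions.** Recognizing exhaustive graphs is NP-hard and lies in PSPACE, but we do not know whether it is PSPACE-complete. Our reduction relies on edges that Algy never queries, so it does not apply. Bipartite graphs are always exhaustive, so the 3-colorable case of Theorem 9 is another natural question.

## A Deferred proofs

**Lemma 13 (restated).** From $(G,F)$ one can compute in polynomial time a graph $G'$ and integers $\beta$ and $r\ge1$ such that $c(G,F)=\lfloor(c(G')-\beta)/r\rfloor$.

*Proof.* The *frame* consists of the anchors and new vertices $s_1,\dots,s_q,\tau$. Its $3q-1$ edges, with their intended directions, are

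$$f_{i-1}\to f_i,\qquad s_i\to f_i,\qquad s_i\to\tau .$$

The *forks* are the following $3q-2$ pairs of arcs:

$$f_{i-1}\to f_i\leftarrow s_i,\qquad f_i\leftarrow s_i\to\tau,\qquad s_{i-1}\to\tau\leftarrow s_i .$$

The two ends of each fork are incomparable in the intended orientation. Any two frame edges are linked by a sequence of forks in which consecutive forks share an edge, as in Gallai's forcing relation [Gal67].

Let $r=3q$ and $L=r\,e(G)+r$. Form $G'$ from the frame and $r$ copies of $G$ that share only the anchors. For each fork, add $L$ guards joined to its three vertices. These new guards have $\beta=3(3q-2)L$ edges in total.

**Upper bound.** Algy first queries the frame, using fewer than $r$ queries.

Suppose its orientation is the intended one or its complete reversal. He plays optimally for $(G,F)$ in each copy, reading all answers reversed in the second case. He then queries all edges of the new guards. The total is less than $r+r\,c(G,F)+\beta$.

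Otherwise some fork has exactly one reversed arc, so its vertices form a chain. Each of its $L$ guards then needs only two queries. Even if Algy queries all other edges, the total is less than $r+r\,e(G)+\beta-L=\beta$.

**Lower bound.** Strategist orients the frame as intended. For a guard $\gamma$ of a fork $x\to y\leftarrow z$, she uses the arcs $x\to\gamma$, $z\to\gamma$ and $\gamma\to y$. For a fork $x\leftarrow y\to z$, she uses the three opposite arcs.

Consider any choice of admissible orientations for the $r$ copies. Take a directed path or cycle that starts and ends in the frame and has all its internal vertices outside it. If it is not a single frame arc, it runs through one new guard or inside one copy. In either case the intended frame has a directed path of positive length with the same start and end.

It follows that the whole orientation is acyclic and that the ends of every fork stay incomparable. A path bypassing an arc of a new guard would make the ends of its fork comparable. So all $\beta$ of these arcs are essential.

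Strategist now plays optimally for $(G,F)$ in each copy separately. While some copy has received fewer than $c(G,F)$ queries, it has two admissible completions, so the game on $G'$ has not ended. Therefore

$$\beta+r\,c(G,F)\le c(G')<\beta+r\,c(G,F)+r .\qquad∎$$

**Lemma 14 (restated).** One can compute in polynomial time $\Gamma$ and $\kappa$ such that a placement encoding a feasible $a$ has score $\kappa+\pi(a)$, and every other placement has score at most $\kappa-M$.

*Proof.* Call a placement *proper* if every token sits in one of its gaps. Write $[z\in I]$ for the indicator that $z$ sits in $I$. Every token and every midpoint is comparable with $\top$. So a guard counts towards the score exactly when its other two neighbors are incomparable. This gives two facts.

(i) In every placement, a guard on $z$ and the midpoint of its gap $I$ contributes $[z\in I]$.

(ii) In every proper placement, a guard on tokens $z,z'$ contributes $[z,z'\text{ sit in the same gap}]$.

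Call a function on proper placements *realizable* if it differs by a constant from the score of some family of guards. Sums of realizable functions are realizable. The indicators in (i) and (ii) are realizable. So is

$$-[z\in I]=-1+\sum_{I'\ne I}[z\in I'],$$

where $I'$ ranges over the other gaps of $z$.

**Step 1: rewarding feasible assignments.** Let $P=\pi-(M+\|\pi\|)Q$. This equals $\pi$ on feasible assignments and is at most $-M$ on the others.

Use the identities $\xi^2=\xi$ and $-\xi\eta=\xi\bar\eta-\xi$. They express $P$ as an integer affine function plus a nonnegative integer combination of products $\lambda\lambda'$ of literals of different variables. If a placement encodes $a$, then

$$\lambda(a)=[h_\lambda\in I_*],\qquad \lambda(a)\lambda'(a)=[h_\lambda,h_{\lambda'}\text{ sit in the same gap}].$$

The second identity holds because $I_*$ is the only gap common to these two tokens. Hence there are a family $\Gamma_1$ and an integer $\kappa_1$ such that every placement encoding an assignment $a$ has score $\kappa_1+P(a)$.

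**Step 2: making the tokens agree.** Define

$$\Delta=\sum_{(z,\lambda)}\big([z\in I_\lambda]-[v_\lambda\in I_\lambda]\big)^2 ,$$

where $z$ ranges over the copy and lock tokens, and $\lambda$ over the literals for which $I_\lambda$ is a gap of $z$. A proper placement encodes an assignment exactly when $\Delta=0$.

In each summand, $I_\lambda$ is the only gap common to $z$ and $v_\lambda$. So on proper placements the summand equals

$$[z\in I_\lambda]+[v_\lambda\in I_\lambda]-2\,[z,v_\lambda\text{ sit in the same gap}].$$

Thus some family $\Gamma_2$ has score $\kappa_2-\Delta$ on proper placements, for an integer $\kappa_2$.

Let $\Gamma'$ consist of $\Gamma_1$ and $K_2=|\Gamma_1|+|\kappa_1|+M$ copies of $\Gamma_2$. Put $\kappa'=\kappa_1+K_2\kappa_2$. A placement encoding $a$ now has score $\kappa'+P(a)$. A proper placement encoding no assignment has score at most $|\Gamma_1|+K_2(\kappa_2-1)\le\kappa'-M$.

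**Step 3: keeping the tokens in their gaps.** Let $\Gamma_3$ contain one guard of type (i) for each token and each of its gaps. Its score is $N$ on proper placements and at most $N-1$ on all others.

Let $\Gamma$ consist of $\Gamma'$ and $K_3=|\Gamma'|+|\kappa'|+M$ copies of $\Gamma_3$. Put $\kappa=\kappa'+K_3N$. The scores of proper placements all increase by $K_3N$, so they satisfy the lemma. An improper placement has score at most $|\Gamma'|+K_3(N-1)\le\kappa-M$.

All multiplicities are polynomial in the size of the system, so the construction takes polynomial time. ∎
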